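# Multivariate Singular Spectrum Analysis without a Model: Forecasting under Unknown, Adaptive Missingness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agarwal, Alomar and Shah proved that multivariate singular spectrum analysis (mSSA) imputes and forecasts $N$ time series of length $T$ with mean squared error of order $\rho^{-4}/\sqrt{\min(N,T)T}$. They assume a spatio-temporal factor model, balanced spectra, independent noise, and one observation probability $\rho$ common to all entries. We give a polynomial-time forecaster whose guarantee needs none of these assumptions. Our benchmark is the best array of rank $R$ that obeys a linear recurrence of order $k$. On arbitrary bounded data sampled at rate $\rho$, the forecaster's mean squared error exceeds the benchmark's by
$$\tilde O\Big(\frac{k}{T}+\frac{R}{\rho T}+\frac{k}{\rho T}\sqrt{\frac RN}\Big).$$
This is minimax optimal up to logarithms whenever $N\ge\min(k^2/R,\,R/\rho^2)$. More generally, the observation probabilities may be unknown, unequal, and chosen adaptively from the data. The regret on the observed entries then grows by the ratio of their upper and lower bounds. In the original model, the imputation and out-of-sample forecasting errors become $\tilde O(1/(\rho T))$ for every $N$.

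## 1. Introduction

Panels of time series rarely follow a factor model exactly, and their entries rarely go missing uniformly. Sensors fail in bursts, some series are measured more often than others, and a value can affect whether it is recorded. We show that the guarantees of Agarwal, Alomar and Shah [1] can be extended to all of these situations, with a faster rate.

**Setup.** At each time $t\in[T]$ the forecaster announces $\hat y_t\in\mathbb R^N$. Nature knows the whole history. It then chooses values $y_t\in[-D,D]^N$ and probabilities $\pi_t\in[0,1]^N$, possibly at random. Independently over $n\in[N]$, the forecaster receives
$$X_n(t)=\begin{cases}y_n(t)&\text{with probability }\pi_n(t),\\ \star&\text{otherwise.}\end{cases}$$
It never sees $\pi_t$. Let $\Omega$ be the set of observed entries.

For an array $x$, we write $x_t$ for its $t$-th column and $\|x\|$ for its Frobenius norm. A subscript, as in $\|x\|_\Omega$ or $\langle x,x'\rangle_J$, restricts the sum to a set of entries or times. The letters $c,C$ denote positive absolute constants, and
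$$\Lambda=\lceil 20\log_2(2NT)\rceil .$$

**Goal.** We want the regret $\mathbb E\|y-\hat y\|_\Omega^2-\mathbb E\|y-f\|_\Omega^2$ to be small against every spatio-temporal factor array $f$. When the data are such an array plus noise, we also want to estimate $f$ at all entries, observed or not.

### 1.1. A Cascaded Variant of mSSA

The method of [1] replaces missing entries by zeros and rescales by the observed fraction. Unequal probabilities bias this step. If all values equal $1$ and half of the series are sampled twice as often as the rest, the rescaled entries have means near $4/3$ and $2/3$.

We instead apply the two operations of mSSA, low-rank projection and autoregression, to an earlier *forecast*, which has no missing entries. One stage turns a forecast $g$ into a forecast $g^+$, both with entries in $[-1,1]$. We rescale so that $D=1$.

A stage has parameters $R,k,\bar\rho$ and a scale $\theta\ge1$. Put
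$$q=k\Lambda^3,\qquad \sigma^2=\bar\rho(1+\bar\rho N).$$
Apart from $g$, the stage uses only its residual $r$, which equals $y-g^+$ on $\Omega$ and $0$ elsewhere.

**Blocks.** Consider the dyadic intervals of length $L\ge\Lambda/\bar\rho$ that remain inside $[T]$ when extended by $2L$ on both sides. The maximal ones are the *blocks*, and they are disjoint. For a block $J$ of length $L$, let $J'$ consist of $J$ and the preceding $L$ times. Outside the blocks we set $g_t^+=0$. Step 1 below runs over all of $[T]$, while Steps 2 and 3 restart in each block.

**Step 1: spatial projection.** Maintain an orthogonal projector $P$ on $\mathbb R^N$, initially zero. At time $t$, as long as $(I-P)[g_1,\dots,g_t]$ has operator norm above $\theta/\sqrt R$, add its top left singular vector to the range of $P$. Then set $\bar g_t=Pg_t$.

**Step 2: shared autoregression.** Let $H_t=[\bar g_t,\bar g_{t-1},\dots,\bar g_{t-L}]$, $\tau=\theta^2L/q$ and $\lambda=\sigma\sqrt q/\theta$. Set $a_t=H_t\beta_t$, where $\beta_t\in\mathbb R^{L+1}$ minimizes
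$$\lambda\tau\|\beta\|^2+\lambda\sum_{s\in J,\,s\le t}\|H_s\beta-\bar g_s\|^2-\sum_{s\in J,\,s<t}\langle r_s,H_s\beta\rangle. \tag{1}$$

**Step 3: correction.** Let $\Theta_m=\{2\pi j/m:0\le j<m\}$. Let $\mathbf F$ be the unitary Fourier matrix with entries $(2L)^{-1/2}e^{-i\omega t}$, for $t\in J'$ and $\omega\in\Theta_{2L}$. For $v\in\mathbb R^{N\times J'}$ and $p=1+1/\Lambda$, define
$$\|v\|_{2,p}=\Big(\sum_\omega\|(v\mathbf F)_\omega\|^p\Big)^{1/p},$$
$$\|v\|_{\mathcal A}=\tfrac12\min\Big\{\operatorname{tr}Y+b_1\operatorname{tr}Z+b_2\|\mathbf F^*Z\mathbf F\|_1:\ \begin{pmatrix}Y&v\\ v^\top&Z\end{pmatrix}\succeq0\Big\}.$$
Here $\|\cdot\|_1$ is the entrywise norm, $b_1=16\bar\rho N$, and $b_2=C_0\bar\rho\sqrt N\Lambda^{3/2}$ for a large absolute constant $C_0$.

With $\mu=\bar\rho\sqrt{N/q}/\theta$ and $x\in\mathbb R^{N\times J}$, let $v(x)$ be the maximizer in
$$\Psi(x)=\max_v\big\{\langle x,v\rangle_J-\|v\|_{\mathcal A}-\mu\|v\|_{2,p}^2\big\}. \tag{2}$$
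Let $\Xi\in\mathbb R^{N\times J}$ have independent entries equal to $\pm4$ with probability $\bar\rho/2$ each, and $0$ otherwise. Complete the past residuals in $J$ with these simulated ones, and put
$$w_t^\circ=\mathbb E_\Xi\big[v(r_{<t},\Xi_{\ge t})_t\big].$$
Compute by sampling a vector $w_t$ with $\mathbb E\|w_t-w_t^\circ\|\le1/(NT)$. The output $g_t^+$ is $a_t+w_t$, clipped entrywise to $[-1,1]$.

**The cascade.** Let $\theta_0$ be the least power of two that is at least $4T\sqrt N$. Start from $g^{(0)}=0$. Obtain $g^{(j+1)}$ from $g^{(j)}$ by a stage with scale $\theta_j=2^{-j}\theta_0$, continuing through $\theta_j=1$. All stages run online, in this order at each time step.

**Parameter selection.** Run one cascade for each triple of powers of two $R\in[1,2N]$, $k\in[1,2T]$, $\bar\rho\in[1/T,1]$. For each series, combine the resulting $O(\Lambda^4)$ forecasts by exponential weights on its observed entries (Lemma A.1). This defines $\hat y$. The method needs to know only $N$, $T$ and $D$.

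### 1.2. Our Contributions

**A guarantee without a model.** Theorem 4.1 is an oracle inequality with leading constant one for arbitrary bounded data. It needs no spectral gap, incoherence, frequency separation or stability.

**Unknown, adaptive missingness.** The observation probabilities can depend on the series, the history and the current values. We never estimate them.

**Pooling across series.** Under uniform sampling, the excess error vanishes once $T\gg k$ and $\rho T\gg R+k\sqrt{R/N}$, up to logarithms. Each series can therefore have far fewer observations than the order $k$ of its dynamics.

**Faster rates in the original model.** With $R$ factors of Hankel rank $G$, the bounds compare as follows. We omit logarithms and constants depending on signal and noise size, and take a test period of length $T$.

| Task | [1] | This paper |
|---|---|---|
| Imputation | $\dfrac{R^3G}{\rho^4\sqrt{\min(N,T)T}}$ | $\dfrac{R^3G}{\rho T}$ |
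| Out-of-sample forecasting | $\dfrac{R^9G^3\max(1,\lVert\beta^*\rVert_1^2)}{\rho^4\sqrt{\min(N,T)T}}$ | $\dfrac{R^3G}{\rho T}$ |
| Either, with probabilities only bounded below by $\rho$ | not covered | $\dfrac{R^3G}{\rho^2T}$ |

Here $\beta^*$ is the regression vector of [1]. Our logarithmic factor is larger. When $N$ is comparable to $T$ or larger and all other parameters are fixed, the bound of [1] is smaller by logarithms.

## 2. Related Work

**SSA and mSSA.** The closest work is [1]. SAMoSSA [2] extends it to stable autoregressive noise, with forecasting error $\tilde O(1/T+1/\sqrt{NT})$ for complete data. It retains the balanced spectra and subspace inclusion assumptions. It also predicts the autoregressive part of the noise, which our benchmark does not.

**Signals with an unknown recurrence.** Following Nemirovski, the authors of [3] prove oracle inequalities for adaptive filters. Ostrovskii [4] attains the denoising rate $\tilde O(k/T)$ in polynomial time. Both papers concern one fully observed series in Gaussian noise.

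Step 1 of the proof of Lemma B.2 uses the reproducing filter of [4, Proposition 2.1]. That paper also shows that exact *causal* reproduction with $L$ lags can require squared filter norm of order $k^2/L$. We obtain $\tilde O(k/L)$ by allowing a negligible error and using an outer function, as in classical prediction theory.

**Online prediction.** Exponential weights give logarithmic regret against sparse predictors [5], without a polynomial-time guarantee. The efficient dictionary method of [6] gives regret $\tilde O(\sqrt{kT})$ against bounded sums of $k$ Fourier atoms. Anava, Hazan and Zeevi [7] allow arbitrary missing entries and obtain $\sqrt T$-type regret against autoregressive predictors. Fast rates for linear dynamical systems, such as [8, 9], concern trajectories without missing observations. We know of no earlier polynomial-time bound with regret polylogarithmic in $T$ for arbitrary panels under unknown missingness.

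**Borrowed techniques.** Step 1 and its determinant analysis follow the online PCA of Karnin and Liberty [10]. Step 2 is a version of the Vovk–Azoury–Warmuth forecaster [11, 12]. Step 3 combines random playout [13] with the semidefinite relaxation of sparse PCA [14]. Adding the outputs of two linear learners is the device of [15], and the cascade resembles online boosting [16]. The new point is Proposition B.1: a stage either halves the distance to the benchmark or already has small regret.

## 3. Model

### 3.1. Spatio-Temporal Factor Model

**Definition 3.1.** The class $\mathcal M(R,k)$ consists of the arrays $f\in\mathbb R^{N\times T}$ of rank at most $R$ for which there are real numbers $\alpha_0,\dots,\alpha_{k-1}$ with
$$f_{t+k}=\sum_{i=0}^{k-1}\alpha_if_{t+i}\qquad(1\le t\le T-k).$$

For such an array, the segments of any fixed length, taken from all rows, span a space of dimension at most $k$. The next property restates the model of [1].

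**Property 1 (Factor model).** $f_n(t)=\sum_{j=1}^RU_{nj}W_j(t)$, where $R\le N$, $|U_{nj}|\le\Gamma_1$ and $|W_j(t)|\le\Gamma_2$. Every square Hankel matrix $(W_j(s+t-1))_{s,t}$ has rank at most $G$.

**Proposition 3.1.** *Under Property 1, the restriction of $f$ to any time interval belongs to $\mathcal M(R,RG)$.*

*Proof.* The forward shifts of each $W_j$ span a space of dimension at most $G$. The sum of these spaces is shift-invariant, contains every $f_n$, and has dimension at most $RG$. Apply the Cayley–Hamilton theorem to the shift. ∎

### 3.2. Missingness

Let $\mathcal F_t$ contain everything that has happened by the time $\hat y_t$ is announced, including the algorithm's internal computations. Let $\mathcal G_t$ also contain Nature's choices at time $t$.

**Property 2 (Sampling).** There are numbers $0<\rho\le\bar\rho\le1$ such that, for all $n,t$,
$$\pi_n(t)\le\bar\rho,\qquad \mathbb E[\pi_n(t)\mid\mathcal F_t]\ge\rho.$$
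We write $\kappa=\bar\rho/\rho$.

The setting of [1] is $\pi\equiv\rho$, so $\kappa=1$. Property 2 also covers value-dependent probabilities and Markov outages. With $\bar\rho=1$, Nature can choose $\pi_t\in\{0,1\}^N$ at random, so the missingness can have arbitrary dependence across series.

We use the lower bound only through the inequality
$$\mathbb E\|x\|_\Omega^2\ge\rho\,\mathbb E\|x\|^2\quad\text{if every }x_t\text{ is }\mathcal F_t\text{-measurable}. \tag{3}$$

## 4. Main Results

Define
$$d=RN+k\sqrt{RN}+\bar\rho kN,\qquad \mathsf{Rate}(R,k)=\frac d{\rho NT}=\frac1T\Big(\kappa k+\frac R\rho+\frac k\rho\sqrt{\frac RN}\Big).$$

### 4.1. Assumptions

The regret bound needs only Property 2. To estimate a latent signal, we also require that the observed noise be centered.

**Property 3 (Noise).** The values are $f_n(t)+\eta_n(t)$, where $f$ is deterministic and $|f_n(t)|\le\Gamma$. Conditionally on $\mathcal F_t$ and on $(n,t)\in\Omega$, the variable $\eta_n(t)$ has mean zero and $\exp(\eta_n(t)^2/\gamma^2)$ has mean at most $2$.

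Under Property 3, we run the algorithm on the values clipped to $[-D,D]$, with $D=\Gamma+\gamma\sqrt\Lambda$.

### 4.2. Finite-sample Analysis for Imputation and Forecasting

**Theorem 4.1 (Forecasting without a model).** *The algorithm of Section 1.1 uses $\mathrm{poly}(N,T)$ arithmetic operations and singular value decompositions. Under Property 2, for all $R,k\ge1$ and every fixed $f\in\mathcal M(R,k)$,*
$$\mathbb E\|y-\hat y\|_\Omega^2\le\mathbb E\|y-f\|_\Omega^2+CD^2\kappa\,d\,\Lambda^9.$$

If $\pi\equiv\rho$, each expectation is $\rho$ times its counterpart over all entries. This gives the following.

**Corollary 4.1.** *If $\pi\equiv\rho$, then for every array $y\in[-D,D]^{N\times T}$,*
$$\frac{\mathbb E\|y-\hat y\|^2}{NT}\le\inf_{f\in\mathcal M(R,k)}\frac{\|y-f\|^2}{NT}+\frac{CD^2\Lambda^9}{T}\Big(k+\frac R\rho+\frac k\rho\sqrt{\frac RN}\Big).$$

**Theorem 4.2 (Imputation and out-of-sample forecasting).** *Under Properties 1, 2 and 3,*
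$$\frac{\mathbb E\|f-\hat y\|^2}{NT}\le C\kappa(\Gamma^2+\gamma^2\Lambda)\Lambda^9\,\mathsf{Rate}(R,RG).$$

The left side includes all missing entries, so it is the imputation error of [1]. It is also an out-of-sample error, since $\hat y_t$ uses only observations before $t$. For a test period of length $T_1$, run the algorithm on that period and replace $T$ by $T_1$. We average over all test times, whereas the displayed forecasting metric of [1] uses a regularly spaced subset.

The table in Section 1.2 follows by taking $\Gamma=R\Gamma_1\Gamma_2$ and noting that $\mathsf{Rate}(R,RG)\le3RG/(\rho T)$. Its last row uses $\bar\rho=1$.

### 4.3. Lower Bound

**Theorem 4.3.** *Let $\pi\equiv\rho$ and $R\le\min(N,k)$. For every forecaster there is an array $y\in\{-1,1\}^{N\times T}$ such that*
$$\frac{\mathbb E\|y-\hat y\|^2}{NT}-\inf_{f\in\mathcal M(R,k)}\frac{\|y-f\|^2}{NT}\ge c\min\Big\{1,\ \frac1T\Big(k+\frac R\rho+\frac k\rho\cdot\frac RN\Big)\Big\}.$$

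Up to logarithms, the bounds differ only in the factor $\sqrt{R/N}$ against $R/N$. They match when $N\ge k^2/R$, when $N\ge R/\rho^2$, and when $N=O(R)$.

Theorems 4.1 and 4.3 are proved in Appendices C and E. Theorem 4.2 follows from Proposition 3.1 and the next result.

## 5. Approximate Factor Models

**Theorem 5.1.** *Under Properties 2 and 3, for all $R,k\ge1$,*
$$\frac{\mathbb E\|f-\hat y\|^2}{NT}\le\kappa\inf_{\tilde f\in\mathcal M(R,k)}\frac{\|f-\tilde f\|^2}{NT}+C\kappa(\Gamma^2+\gamma^2\Lambda)\Lambda^9\,\mathsf{Rate}(R,k).$$

The proof is in Appendix D. Suppose each factor is uniformly within $\epsilon$ of an order-$G$ recurrence, which is the $(G,\epsilon)$-LRF class of [1]. Then the first term is at most $\kappa(R\Gamma_1\epsilon)^2$ for $k=RG$. The corresponding term in [1, Section 5] is $R^4G(\epsilon+\epsilon^3)/\rho^2$. That bound applies to a wider approximate Hankel class, but only in sample.

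## 6. Conclusion

Spatio-temporal structure can be exploited at a fast rate without assuming that it generated the data, and without knowing how entries go missing. We have not determined whether the factors $\kappa$ and $\sqrt{R/N}$ are necessary in polynomial time. Our lower bound concerns forecasting, so the term $k/T$ need not be optimal for imputation. The running time is a large polynomial, and we make no empirical claims.

## Appendix A. Helper Lemmas

We use three known results.

**Lemma A.1 (Exponential weights [17, Section 3.3]).** *Suppose the outcomes and the predictions of $M$ experts lie in $[-1,1]$. Average the experts with weights proportional to $\exp(-\text{past squared loss}/8)$. On every sequence, the total squared loss exceeds that of the best expert by at most $8\log M$.*

**Lemma A.2 (Uniform convexity [18]).** *In $L^p$ with $1<p\le2$,*
$$\|x+z\|^2+\|x-z\|^2\ge2\|x\|^2+2(p-1)\|z\|^2.$$

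Euclidean space embeds isometrically in $L^p$ through Gaussian variables, so this also holds for $\|\cdot\|_{2,p}$. Consequently, the objective in (2) at any $v$ is at most
$$\Psi(x)-(\mu/\Lambda)\|v-v(x)\|_{2,p}^2. \tag{4}$$

**Lemma A.3 (Marcinkiewicz–Zygmund and Bernstein; see [19]).** *For independent centered variables $z_i$ and $s\ge2$,*
$$\Big\|\sum z_i\Big\|_{L^s}\le C\sqrt s\Big(\sum\|z_i\|_{L^s}^2\Big)^{1/2}.$$
*If $|z_i|\le b$, the left side is also at most $C\big(\sqrt{s\sum\mathbb E|z_i|^2}+sb\big)$.*

## Appendix B. Analysis of One Stage

Throughout this appendix, $D=1$, the parameters lie in the ranges of Section 1.1, and Property 2 holds with the chosen $\bar\rho$. Fix $f\in\mathcal M(R,k)$ with $\|f\|\le4T\sqrt N$. Each input $g_t$ is $\mathcal F_t$-measurable.

**Proposition B.1.** *If $\mathbb E\|f-g\|^2\le\theta^2$, then*
$$\mathbb E\|y-g^+\|_\Omega^2+\frac\rho2\,\mathbb E\|f-g^+\|^2\le\mathbb E\|y-f\|_\Omega^2+C\theta\sqrt{\bar\rho d\Lambda^9}+CN\Lambda.$$

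Write
$$\nu=f-\bar g,\qquad K=\Lambda+\|f-g\|^2/\theta^2.$$
The hypothesis gives $\mathbb EK\le2\Lambda$.

### B.1. The Spatial Projection

**Lemma B.1.** *On every sample path, $\operatorname{rank}\nu\le3RK$ and $\|\nu\|^2\le9\theta^2K$.*

*Proof.* Let $\delta=\theta/\sqrt R$. Suppose Step 1 adds orthonormal vectors $u_1,\dots,u_\ell$ at times $t_1\le\dots\le t_\ell$. Let $z_j$ be the unit right singular vector paired with $u_j$, padded with zeros to length $T$. Then $u_j^\top gz_j>\delta$, and $u_i^\top gz_j=0$ for $i>j$.

The triangular matrix $(u_i^\top gz_j)$ therefore has determinant at least $\delta^\ell$. The unit vectors $z_j$ span a parallelepiped of volume at most one. Hence this determinant is at most $\prod_{i\le\ell}s_i$, where $s_1\ge s_2\ge\cdots$ are the singular values of $g$.

We have $s_1^2/\delta^2\le2N^2T\le e^\Lambda$. Since $f$ has rank at most $R$, we also have $\sum_{i>R}s_i^2\le\|f-g\|^2$. If $\ell>R$, the inequality $\log x\le x-1$ gives
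$$0\le\sum_{i\le\ell}\log\frac{s_i^2}{\delta^2}\le R\Lambda+\frac{\|f-g\|^2}{\delta^2}-(\ell-R)=RK+R-\ell.$$
In all cases $\ell\le2RK$, so $\operatorname{rank}\nu\le R+\ell\le3RK$.

With $P$ the final projector, orthogonality gives
$$\|g-\bar g\|^2=\|(I-P)g\|^2+\sum_{j\le\ell}\sum_{t<t_j}(u_j^\top g_t)^2.$$
Each inner sum is at most $\delta^2$, by the stopping rule at time $t_j-1$. The matrix $(I-P)g$ has operator norm at most $\delta$ and lies within $\|f-g\|$ of a matrix of rank at most $R$. Thus
$$\|g-\bar g\|^2\le(R+\ell)\delta^2+\|f-g\|^2\le4\theta^2K.$$
The triangle inequality finishes the proof. ∎

### B.2. A Causal Filter of Small Norm

For a scalar filter $\phi$, write $(\phi*x)_t=\sum_j\phi(j)x_{t-j}$ and $\hat\phi(\omega)=\sum_j\phi(j)e^{-ij\omega}$.

**Lemma B.2.** *For each block $J$ of length $L$, there is a deterministic real filter $\phi$ supported on $\{0,\dots,L\}$ with*
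$$\sup|\hat\phi|\le3,\qquad\|\phi\|^2\le51q/L,\qquad\|f-\phi*f\|_J\le1/(NT).$$

*Proof.* If $L\le32q$, use the identity filter. Assume $L>32q$.

*Step 1. Locating the frequencies.* Let $m=\lfloor L/\Lambda\rfloor+1$. Let $\Pi$ project orthogonally onto the span of the length-$m$ segments of the rows of $f$, so $\operatorname{rank}\Pi\le k$. Following [4], define
$$\psi(j)=\frac1m\sum_{a-a'=j}\Pi_{aa'}.$$
Then $\hat\psi(\omega)=m^{-1}\|\Pi(e^{ia\omega})_{a\le m}\|^2\in[0,1]$, and $\psi(0)\le k/m$.

If $[t-m+1,t+m-1]\subset[T]$, then $f_t=\sum_{a'}\Pi_{aa'}f_{t-a+a'}$ for each $a$. Averaging over $a$ gives $f_t=(\psi*f)_t$.

Extend $J'$ by $L$ on both sides to an interval $J''\subset[T]$ of length $4L$. Expand $f$ on $J''$ as $f_t=(4L)^{-1/2}\sum_{\omega\in\Theta_{4L}}c_\omega e^{i\omega t}$, with $c_\omega\in\mathbb C^N$. Since $\Lambda(m-1)\le L$, we may apply $\psi$ a total of $\Lambda$ times to obtain
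$$f_t=(4L)^{-1/2}\sum_{\omega\in\Theta_{4L}}\hat\psi(\omega)^\Lambda c_\omega e^{i\omega t}\qquad(t\in J'). \tag{5}$$
Let $S=\{\omega\in\Theta_{4L}:\hat\psi(\omega)\ge1/2\}$. This set is symmetric modulo $2\pi$. The identity $\sum_{\Theta_{4L}}\hat\psi=4L\psi(0)$ gives $|S|\le8k\Lambda$.

*Step 2. Suppressing them causally.* Put $\zeta=e^{-\Lambda/L}$ and $\alpha=\Lambda(1-\zeta)/\zeta\le2\Lambda^2/L$. On the disc $|z|<1/\zeta$, define
$$h(z)=\exp\Big(-\alpha\sum_{\omega\in S}\frac{\zeta e^{i\omega}z}{1-\zeta e^{i\omega}z}\Big)=1+\sum_{j\ge1}h_jz^j.$$
The coefficients are real because $S$ is symmetric. Each fraction has real part at least $-1/2$, so throughout the disc
$$|h|\le e^{8q/L}\le1+16q/L\le3/2.$$
At $z=e^{-i\omega}$ with $\omega\in S$, one fraction equals $\zeta/(1-\zeta)$. Hence $|h(e^{-i\omega})|\le\frac32e^{-\Lambda}$.

Cauchy's estimate gives $|h_j|\le\frac32\zeta^j$, and so $\sum_{j>L}|h_j|\le Le^{-\Lambda}/2$. Set $\phi(j)=-h_j$ for $1\le j\le L$, and zero otherwise. Then
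$$|1-\hat\phi|\le1+17q/L\le2\ \text{ everywhere},\qquad|1-\hat\phi|\le Le^{-\Lambda}\ \text{ on }S.$$
This gives the first claim. By Parseval, $1+\|\phi\|^2\le(1+17q/L)^2$, which gives the second. Finally, (5) and Parseval yield
$$\|f-\phi*f\|_J\le\|f\|\max_{\Theta_{4L}}\big(|1-\hat\phi|\,\hat\psi^\Lambda\big)\le T2^{-\Lambda}\|f\|\le1/(NT).\qquad∎$$

On each block, $f$ thus equals $\phi*\bar g+\phi*\nu$ up to a negligible error. Step 2 of the algorithm competes with the first term, and Step 3 with the second.

### B.3. The Shared Autoregression

Let $m_t=\mathbb E[r_t\mid\mathcal G_t]$. Given $\mathcal G_t$, the coordinates of $r_t$ are independent, bounded by $2$, and nonzero with probability at most $\bar\rho$. Therefore
$$\|m_t\|^2\le4\bar\rho^2N,\qquad\mathbb E[r_tr_t^\top\mid\mathcal G_t]\preceq4\sigma^2I. \tag{6}$$

**Lemma B.3.** *On each block, $\mathbb E\langle r,\phi*\bar g-a\rangle_J\le C\theta\Lambda\sigma\sqrt q$.*

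*Proof.* Let $A_t=\tau I+\sum_{s\in J,s\le t}H_s^\top H_s$. The objective (1) equals its minimum plus $\lambda(\beta-\beta_t)^\top A_t(\beta-\beta_t)$. Subtracting $\langle r_t,H_t\beta\rangle$ therefore changes the minimum by
$$-\langle r_t,a_t\rangle-\frac1{4\lambda}r_t^\top H_tA_t^{-1}H_t^\top r_t.$$
Adding the next squared term cannot lower the minimum. Sum over $J$ and evaluate the final objective at $\phi$ to get
$$\langle r,\phi*\bar g-a\rangle_J\le\lambda\big(\tau\|\phi\|^2+\|\phi*\bar g-\bar g\|_J^2\big)+\frac1{4\lambda}\sum_{t\in J}r_t^\top H_tA_t^{-1}H_t^\top r_t. \tag{7}$$

By Lemma B.2, $\tau\|\phi\|^2\le51\theta^2$ and $\|\phi*\bar g-\bar g\|_J\le4\|\nu\|+1$. By Lemma B.1, the first term of (7) is then at most $C\lambda\theta^2K$.

The matrices $H_t$ and $A_t$ are $\mathcal F_t$-measurable. By (6), the second term has expectation at most $\sigma^2/\lambda$ times that of
$$\sum_{t\in J}\operatorname{tr}(I-A_t^{-1}A_{t-1})\le\log\det(I+H^\top H/\tau),$$
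where $H$ stacks the $H_t$ vertically.

The same matrix formed from $f$ has rank at most $k$. The squared singular values of $H$ beyond the first $k$ therefore sum to at most $2L\|\nu\|^2$. Each of the first $k$ is at most $2LNT$. Thus
$$\log\det(I+H^\top H/\tau)\le k\log(1+2qNT)+2q\|\nu\|^2/\theta^2\le CqK.$$
Substitute $\lambda=\sigma\sqrt q/\theta$ and use $\mathbb EK\le2\Lambda$. ∎

### B.4. The Correction

**Lemma B.4.** *On each block, $\mathbb E\langle r,\phi*\nu-w\rangle_J\le C\theta\Lambda\sqrt{\bar\rho d\Lambda^5}+2$.*

*Proof.* We proceed in three steps.

*Step 1. The simulated residuals.* Extend $\Xi$ by zeros to $J'$. Since $L\ge\Lambda/\bar\rho$, Lemma A.3 bounds the $L^{2\Lambda}$ norm of each entry of $\Xi\mathbf F$ by $C\sqrt{\bar\rho\Lambda}$. Each entry of
$$O=\mathbf F^*(\Xi^\top\Xi-\mathbb E\,\Xi^\top\Xi)\mathbf F$$
is a sum of $N$ independent centered products of two such entries. Its $L^\Lambda$ norm is therefore at most $C\bar\rho\sqrt N\Lambda^{3/2}$. There are at most $2^\Lambda$ entries. For large $C_0$, Markov's inequality shows that all of them are bounded by $b_2$ with probability at least $1-2^{-\Lambda}$.

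On this event, take any feasible $Y,Z$ in the definition of $\|v\|_{\mathcal A}$. Multiply the block matrix by $(I,-\Xi)$ on the left and its transpose on the right, and take the trace. Since $\mathbb E\,\Xi^\top\Xi\preceq b_1I$,
$$2\langle\Xi,v\rangle\le\operatorname{tr}Y+\operatorname{tr}(\Xi^\top\Xi Z)\le\operatorname{tr}Y+b_1\operatorname{tr}Z+b_2\|\mathbf F^*Z\mathbf F\|_1.$$
So $\Psi(\Xi)=0$ on this event. In all cases, $\|v\|\le\|v\|_{2,p}$ gives $\Psi(\Xi)\le\|\Xi\|^2/(4\mu)\le4NT/\mu$. As $\bar\rho\ge1/T$,
$$\mathbb E\Psi(\Xi)\le\bar\rho^2N/\mu. \tag{8}$$

*Step 2. Replacing simulated residuals by real ones.* Condition on $\mathcal G_t$. A coordinate $z$ of $r_t-m_t$ is centered, with $|z|\le4$ and $\mathbb E|z|\le4\bar\rho$. Bound a convex function $h$ by its chords on $[-4,0]$ and $[0,4]$. This gives
$$\mathbb Eh(z)\le h(0)+\frac{\mathbb E|z|}8\big(h(4)+h(-4)-2h(0)\big)\le\mathbb Eh(\Xi_{nt}).$$
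Define $\Phi_t=\mathbb E_\Xi\Psi(r_{\le t},\Xi_{>t})$. The function $\Psi$ is convex, and the coordinates of $r_t$ are conditionally independent. Replacing them one at a time gives
$$\mathbb E[\Phi_t\mid\mathcal G_t]\le\mathbb E_\Xi\Psi(r_{<t},\,m_t+\Xi_t,\,\Xi_{>t}).$$

Fourier inversion and Hölder's inequality, with $(2L)^{1-1/p}\le2$, give $\|v_t\|^2\le(2/L)\|v\|_{2,p}^2$. By (4), adding $m_t$ to column $t$ of $x$ therefore increases $\Psi(x)$ by at most
$$\langle m_t,v(x)_t\rangle+\frac{\Lambda\|m_t\|^2}{2\mu L}.$$
Using (6), we conclude that
$$\mathbb E[\Phi_t\mid\mathcal G_t]\le\Phi_{t-1}+\langle m_t,w_t^\circ\rangle+\frac{2\Lambda\bar\rho^2N}{\mu L}.$$
Here $\mathbb E\langle m_t,w_t^\circ\rangle=\mathbb E\langle r_t,w_t^\circ\rangle$. Replacing $w^\circ$ by $w$ costs at most $2$ in total. Summing over $J$ and using (8) yields
$$\mathbb E\big[\Psi(r)-\langle r,w\rangle_J\big]\le3\Lambda\bar\rho^2N/\mu+2=3\theta\Lambda\bar\rho\sqrt{Nq}+2. \tag{9}$$

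*Step 3. The penalty at the comparator.* Let $\nu'$ be the restriction of $\nu$ to $J'$. Cyclic convolution with $\phi$ on $J'$ is right multiplication by the real matrix $Q=\mathbf F\Delta\mathbf F^*$, where $\Delta=\operatorname{diag}(\hat\phi(\omega))$. The array $v^*=\nu'Q$ agrees with $\phi*\nu$ on $J$.

By Lemma B.2, $\sum_\omega|\hat\phi(\omega)|^2=2L\|\phi\|^2\le102q$. Cauchy–Schwarz gives
$$\|v^*\|_{2,p}\le\sum_\omega|\hat\phi(\omega)|\,\|(\nu'\mathbf F)_\omega\|\le\sqrt{102q}\,\|\nu\|.$$
Hence
$$\mu\|v^*\|_{2,p}^2\le C\theta K\bar\rho\sqrt{Nq}. \tag{10}$$

Let $\Pi$ project onto the row space of $\nu'$, whose dimension $R'$ is at most $3RK$. For any $s>0$, the pair $Y=s\nu'\nu'^\top$, $Z=s^{-1}Q^\top\Pi Q$ is feasible for $v^*$. We have $\operatorname{tr}(Q^\top\Pi Q)\le9R'$. By Cauchy–Schwarz,
$$\|\mathbf F^*Q^\top\Pi Q\mathbf F\|_1=\|\Delta^*(\mathbf F^*\Pi\mathbf F)\Delta\|_1\le\|\Pi\|\sum_\omega|\hat\phi(\omega)|^2\le102q\sqrt{R'}.$$
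Optimizing over $s$ and using Lemma B.1,
$$\|v^*\|_{\mathcal A}\le\|\nu\|\big(9b_1R'+102b_2q\sqrt{R'}\big)^{1/2}\le C\theta K\sqrt{\bar\rho d\Lambda^5}. \tag{11}$$

On every sample path, $\langle r,\phi*\nu\rangle_J\le\Psi(r)+\|v^*\|_{\mathcal A}+\mu\|v^*\|_{2,p}^2$. Combine (9)–(11) with $\mathbb EK\le2\Lambda$ and $\bar\rho^2Nq\le\bar\rho d\Lambda^3$. ∎

### B.5. Completing the Proof of Proposition B.1

By maximality, a block of length $L$ lies within $6L$ of an end of $[T]$. There are thus $O(1)$ blocks of each length and $O(\Lambda)$ in total. Every time at distance at least $6\Lambda/\bar\rho$ from both ends lies in a block.

At each entry,
$$(y-g^+)^2+(f-g^+)^2=(y-f)^2+2(y-g^+)(f-g^+). \tag{12}$$
We sum this identity over $\Omega$ and bound its last term.

On a block, clipping and $|y|\le1$ give $\langle r,a+w-g^+\rangle_J\le0$. Therefore
$$\langle r,f-g^+\rangle_J\le\langle r,\phi*\bar g-a\rangle_J+\langle r,\phi*\nu-w\rangle_J+\langle r,f-\phi*f\rangle_J.$$
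Apply Lemmas B.2–B.4, noting that $\sigma^2q\le\bar\rho d\Lambda^3$. The expected sum over all blocks is at most $C\theta\sqrt{\bar\rho d\Lambda^9}+C\Lambda$.

Outside the blocks, $g^+=0$, and the last term of (12) is at most $2+\frac12(f-g^+)^2$. The expected number of observed entries there is at most $CN\Lambda$. Move $\frac12(f-g^+)^2$ to the left side and apply (3) to $f-g^+$. ∎

## Appendix C. Proof of Theorem 4.1

**Reductions.** Rescale to $D=1$. We may assume $R\le N$ and $k\le T$, since larger values do not enlarge the class.

The expected loss of $\hat y$ is at most $4\bar\rho NT$. The theorem is therefore immediate if $\rho<1/T$, or if $\mathbb E\|y-f\|_\Omega^2>4NT$. Otherwise, (3) gives
$$\rho\|f\|^2\le2\,\mathbb E\|y-f\|_\Omega^2+2NT\le10NT,$$
so $\|f\|\le4T\sqrt N\le\theta_0$. Round $R$, $k$ and $\bar\rho$ up to powers of two. This changes $\kappa d$ by a bounded factor. Consider the corresponding cascade.

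**Finding a good stage.** Let $E=Cd\Lambda^9$, with $C\ge1$ large enough that the remainder in Proposition B.1 is at most $\theta\sqrt{\bar\rho E}+E$. Let $j$ be the first index such that
$$\mathbb E\|f-g^{(j+1)}\|^2>\theta_j^2/4\qquad\text{or}\qquad\theta_j=1.$$
This index is deterministic. By its minimality and $\|f\|\le\theta_0$, we have $\mathbb E\|f-g^{(j)}\|^2\le\theta_j^2$, so Proposition B.1 applies.

In the first case,
$$\mathbb E\|y-g^{(j+1)}\|_\Omega^2-\mathbb E\|y-f\|_\Omega^2\le\theta_j\sqrt{\bar\rho E}-\frac{\rho\theta_j^2}8+E\le(2\kappa+1)E.$$
In the second case, the same difference is at most $2E$. By Lemma A.1, the loss of $\hat y$ on $\Omega$ exceeds that of $g^{(j+1)}$ by at most $CN\log\Lambda$. This proves the inequality.

**Running time.** There are $O(\Lambda^4)$ stages. Steps 1 and 2 are linear algebra. Problem (2) is a concave maximization in $(v,Y,Z)$ under one semidefinite constraint. Comparison with $v=0$ shows that an optimizer satisfies
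$$\|v\|\le\|x\|/\mu,\qquad \operatorname{tr}Y+b_1\operatorname{tr}Z\le2\|x\|^2/\mu.$$
All variables are thus bounded by $\mathrm{poly}(N,T)$, and the ellipsoid method [20] attains any inverse-polynomial accuracy in value in polynomial time. By (4), it also approximates $v(x)$ to any inverse-polynomial accuracy. Since $v(x)$ is polynomially bounded, averaging polynomially many fresh samples gives the required $w_t$. ∎

## Appendix D. Proof of Theorem 5.1

Fix $\tilde f\in\mathcal M(R,k)$. We may assume $\|f-\tilde f\|^2\le4D^2NT$, since otherwise the claim is immediate. The entries of $\tilde f$ are then bounded by $3D\sqrt{NT}$.

Let $y$ denote the clipped values. At each entry,
$$(y-\hat y)^2-(y-\tilde f)^2=(f-\hat y)^2-(f-\tilde f)^2+2(y-f)(\tilde f-\hat y).$$
Condition on $\mathcal F_t$ and on the entry being observed. By Property 3, the conditional mean of $y-f$ has absolute value at most
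$$\int_{\gamma\sqrt\Lambda}^\infty2e^{-x^2/\gamma^2}dx\le\gamma e^{-\Lambda}.$$
The cross terms over $\Omega$ therefore have total expectation at most $8D^2(NT)^{3/2}e^{-\Lambda}\le D^2$ in absolute value. Theorem 4.1 and (3) give
$$\rho\,\mathbb E\|f-\hat y\|^2\le\mathbb E\|f-\hat y\|_\Omega^2\le\bar\rho\|f-\tilde f\|^2+CD^2\kappa d\Lambda^9.$$
Divide by $\rho NT$. ∎

## Appendix E. Proof of Theorem 4.3

Suppose a mean is uniform on $[-1,1]$ and we see $m$ independent signs with that mean. The Beta posterior gives Bayes squared risk $2/(3(m+2))$. If $m$ is random and independent of the values, Jensen's inequality bounds the risk below by $2/(3(\mathbb Em+2))$.

We draw $f\in\mathcal M(R,k)$ in three ways. In each, its free values are independent and uniform on $[-1,1]$. Given $f$, each $y_n(t)$ is a sign with mean $f_n(t)$, independently over time.

1. All rows of $f$ equal one $k$-periodic sequence, and all rows of $y$ coincide. Even the complete past contains at most $T/k$ independent signs for the current free value.
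2. The rows of $f$ are independent $R$-periodic sequences, and the signs are independent across rows. Here $\mathbb Em\le\rho T/R$.
3. The rows form $R$ groups of size at most $2N/R$. Each group shares one $k$-periodic sequence, and the signs are independent across rows. Here $\mathbb Em\le2\rho NT/(Rk)$.

In every case,
$$\mathbb E\big[\|y-\hat y\|^2-\|y-f\|^2\big]=\mathbb E\|f-\hat y\|^2.$$
At each entry, the three Bayes risks are at least $c\min(1,k/T)$, $c\min(1,R/(\rho T))$ and $c\min(1,Rk/(\rho NT))$, respectively. Choose the construction with the largest bound. Some realization of $y$ has regret at least the average. ∎
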